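# Universal Optimality of L¹ Fitting on a Doubled Mesh for Parameter Identification with Symmetric Unimodal White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies L¹ fitting for nonlinear parameter identification when the noise is a symmetric Lévy white noise in function space and the data are cell averages. Gaussian, impulsive, Laplace and Cauchy noise, and their sums, are all of this type. We consider a class of finitely smoothing problems with a known admissible set of Hölder type. For unimodal noise, it is shown that a global minimizer of the L¹ misfit on $2n$ cells has, up to a constant, no larger worst-case risk than the best estimator on $n$ cells. The competitor may know the law of the noise, the L¹ fit does not, and the constant is independent of the noise and of $n\ge n_0$. The factor 2 cannot be lowered, and unimodality cannot be dropped. The proof rests on a Hellinger inequality for infinitely divisible laws. At a fixed noise level, the L¹ fit converges to the exact coefficient under mesh refinement, uniformly over the admissible set, if and only if the noise has no Gaussian component. The assumptions are verified for an inverse potential problem and for a low-contrast diffusion coefficient problem.

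**Key words.** L¹ data fitting, parameter identification, impulsive noise, Lévy white noise, minimax risk

**AMS subject classifications.** 65J20, 62G35, 62C20, 60G51

## 1. Introduction

We consider the recovery of a coefficient $u^\dagger$ in a differential equation from data

$$y=S(u^\dagger)+\xi .$$

Here $S$ maps an admissible set $U$ in a separable Banach space $\mathcal X$ to functions on a bounded Lipschitz domain $D\subset\mathbb R^d$, and $\xi$ is a random noise on $D$. The data are recorded as averages over the $n$ cells of a mesh.

For impulsive noise, Clason and Jin [5] proposed to minimize the L¹ norm of the residual. They developed a semismooth Newton method for this purpose and obtained accurate coefficients even when most measurements were corrupted. They also pointed out that the statistical arguments for L¹ fitting are finite-dimensional, and asked for a stochastic counterpart in function spaces [5, section 1.2]. Their outlook adds the question of mixed Gaussian and impulsive noise, and of Laplace and Cauchy noise.

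The obvious answer is not available. L¹ fitting is the maximum likelihood method for independent Laplace errors, but the mean of two such errors is not Laplace distributed. This justification therefore cannot hold both on a mesh and on its refinement.

The answer given here is that L¹ fitting is optimal for a whole class of noise models at once. Under assumptions (A1)–(A3) below, for every symmetric unimodal white noise and all $n\ge n_0$, we prove (Theorem 3.3)

$$\text{worst-case risk of the L}^1\text{ fit on }2n\text{ cells}\ \le\ C\cdot\text{minimax risk on }n\text{ cells}.\tag{1.1}$$

The L¹ fit is an approximate global minimizer over $U$ and uses no information about the noise. The minimax risk is taken over all estimators, including those designed for the given noise law. Neither $C$ nor $n_0$ depends on the noise. If 2 is replaced by a smaller number, there are noises along which the right-hand side tends to zero and the left-hand side does not (Theorem 3.5).

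Impulsive noise indicates where the factor 2 comes from. If each cell is corrupted with probability $r$, an ideal method can use $n(1-r)$ clean cells. The L¹ fit behaves as if it had only $n(1-r)^2$. However, a cell is clean exactly when both of its halves are, so halving the cells replaces $1-r$ by $\sqrt{1-r}$. Proposition 3.2 shows that this compensation occurs for every symmetric unimodal white noise.

Convergence rates for L¹ fitting with impulsive noise were established by Hohage and Werner [13] and by König, Werner and Hohage [15]. Their noise model is deterministic, and the measure of the corrupted set has to tend to zero. It is observed in [13, Example 2.1] that finitely many Dirac peaks do not influence the continuous L¹ functional. Clason and Demaret [4] proposed to model impulsive noise by a point process and to discretize it by averaging; we follow this approach.

In statistics, least absolute deviation and median estimators are well understood for a fixed, regular error law [3, 14, 24]. The role of the squared probability of a small error is known from linear regression with outliers [8]. For stable Lévy processes, estimation of a scalar drift is treated in [1, 18], in the latter by the sample median. For independent errors with an arbitrary unknown symmetric unimodal law, Compton and Valiant [6] showed that the two-point lower bound is not nearly attainable, even for one location parameter. In the present setting, additivity of the noise supplies the missing structure. We are not aware of an earlier comparison of the form (1.1).

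The paper proceeds as follows. Sections 1.1 and 1.2 describe the model problems and the noise. Section 2 bounds the error of the L¹ fit. Section 3 contains the Hellinger inequality (section 3.1), the proof of (1.1) (section 3.2) and its sharpness (section 3.3). Section 4 treats examples, the continuum limit and the choice of the Huber parameter for mixed noise.

### 1.1. Model problems

Below, $\Omega\subset\mathbb R^d$ is a bounded domain with smooth boundary, $D=\Omega$, and $s>0$ is not an integer. In each example we require $\tau>d/2$.

*Denoising.* Here $S$ is the identity, $U$ is a closed ball of $C^s(\overline\Omega)$, $\mathcal X=L^1(\Omega)$ and $\tau=s$.

*Inverse potential problem.* Let $f\in C^s(\overline\Omega)$ be strictly positive, and let $S(u)=y$ solve

$$-\Delta y+uy=f\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega .$$

We take $U=\{u: u\ge c_0,\ \|u\|_{C^s}\le R\}$ with $0<c_0<R$. Further, $\tau=s+2$ and $\mathcal X=L^p(\Omega)$ with $1\le p<\tau/s$. Thus $L^2(\Omega)$ is allowed if $s<2$.

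*Inverse diffusion coefficient problem.* Let $d\ge2$ and $s>2$, and let $S(u)=(y^1,\dots,y^d)$ collect the solutions of

$$\nabla\cdot(u\nabla y^l)=0\ \text{ in }\Omega,\qquad y^l=x_l\ \text{ on }\partial\Omega .$$

We take $U=\{e^w:\operatorname{supp}w\subset\overline B,\ \|w\|_{C^s}\le R\}$, with a ball $B\Subset\Omega$ and $R>0$ sufficiently small. Further, $\tau=s+1$ and $\mathcal X=L^p(\Omega)$ with $1\le p<\tau/s$.

Our analysis uses only the following properties, which are checked in Appendix A.

**(A1)** $U$ is compact in $\mathcal X$, the map $S:U\to L^1(D)$ is continuous, and $\|S(u)\|_{C^\tau}\le M/2$ on $U$ for a noninteger $\tau>d/2$.

**(A2)** For some $s\in(0,\tau]$ and all $u,v\in U$,
$$\|u-v\|_{\mathcal X}\le C\|S(u)-S(v)\|_{L^1}^{s/\tau}.$$

**(A3)** There are a ball $B\subset D$ and $c,h_0>0$ with the following property. Let $B_1,\dots,B_K\subset B$ be disjoint balls of radius $h\le h_0$. Then there exist functions $\varphi_k$ vanishing outside $B_k$, with $\int\varphi_k=0$ and $|\varphi_k|\le h^\tau$, and parameters $u_\omega\in U$, $\omega\in\{0,1\}^K$, such that
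$$S(u_\omega)=S(u_0)+\sum_k\omega_k\varphi_k,\qquad \|u_\omega-u_{\omega'}\|_{\mathcal X}\ge c\,h^{s+d}\,|\omega-\omega'|_1 .$$

Assumption (A2) is a conditional stability estimate, and (A3) says that local perturbations attain it.

If $S(u)$ has several components, each is observed with an independent copy of the noise, and misfits are summed over the components. We write the proofs for one component. For several, every sum over cells also runs over components, which changes only the constants.

### 1.2. Noise model

We rescale Lebesgue measure so that $|D|=1$. A *symmetric white noise* is an additive random set function $\xi$ on the Borel subsets of $D$, with independent values on disjoint sets, such that

$$\mathbb E\,e^{i\theta\xi(A)}=e^{-|A|\Psi(\theta)},\qquad \Psi(\theta)=\frac{\sigma^2\theta^2}{2}+\int(1-\cos\theta z)\,\nu(dz).$$

Here $\sigma\ge0$, and $\nu$ is a symmetric measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,z^2)\,\nu(dz)<\infty$. By the Lévy–Khintchine formula, this is the general form of a symmetric, homogeneous, independently scattered random measure [20, 21].

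One can write $\xi=\sigma W+\zeta$, where $W$ is Gaussian white noise. The independent jump part $\zeta$ consists of impulses whose sizes have intensity $\nu$. No moments are assumed. Let $a>0$. Unless $A$ contains an impulse larger than $a$, the variable $\zeta(A)$ equals the contribution of the smaller impulses. Hence

$$\mathbb E\min(\zeta(A)^2,a^2)\le|A|\int\min(z^2,a^2)\,\nu(dz).\tag{1.2}$$

We call the noise *unimodal* if $\nu(dz)=k(|z|)\,dz$ with $k$ nonincreasing. This is equivalent to unimodality of all the variables $\xi(A)$ [21, section 54]. Examples are

- Gaussian noise, $k=0$;
- random-valued impulsive noise, where $\nu$ is a multiple of a centered normal or uniform law;
- Laplace noise, $k(z)=e^{-z}/z$;
- stable noise, $k(z)=z^{-1-\gamma}$ with $0<\gamma<2$, which is Cauchy noise for $\gamma=1$.

The class is closed under independent sums and under changes of amplitude and intensity.

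A *mesh with $n$ cells* is a partition $\mathcal T$ of $D$ into Borel sets $T_1,\dots,T_n$ of measure $1/n$. Each cell has diameter at most $\Lambda n^{-1/d}$ and contains a ball of radius $\Lambda^{-1}n^{-1/d}$. The constant $\Lambda\ge1$ is fixed; for suitable $\Lambda$, meshes exist for all large $n$ [9]. We write $g_i$ for the mean of a function $g$ over $T_i$, and $Pg=\sum_ig_i\chi_{T_i}$. The measurements are

$$y_i=S(u^\dagger)_i+\xi_i,\qquad \xi_i=n\,\xi(T_i),\qquad i=1,\dots,n .$$

An estimator $\tilde u$ is a measurable function of these numbers with values in $\mathcal X$. Its worst-case risk and the minimax risk are

$$\mathcal R(\tilde u,\xi)=\sup_{u^\dagger\in U}\mathbb E\|\tilde u-u^\dagger\|_{\mathcal X},\qquad \mathcal R^*(\mathcal T,\xi)=\inf_{\tilde u}\mathcal R(\tilde u,\xi).$$

Throughout, $c$, $C$ and $n_0$ depend only on $D$, $\Lambda$ and the quantities in (A1)–(A3). They never depend on $n$ or on the noise.

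## 2. L¹ fitting in white noise

An *L¹ fit* is an estimator $\hat u$ with values in $U$ such that

$$J(\hat u)\le\inf_{u\in U}J(u)+\Lambda n^{-\tau/d},\qquad J(u)=\frac1n\sum_{i=1}^n|S(u)_i-y_i| .\tag{2.1}$$

For instance, one may take the first element of a fixed dense sequence in $U$ that satisfies (2.1). The tolerance allows $J$ to be modified by a Huber smoothing with parameter $\beta$ and by a bounded penalty with weight $\alpha$, as in [5]. It suffices that $\alpha$ and $\beta$ are at most a small multiple of $n^{-\tau/d}$.

### 2.1. Estimates for smooth functions

Let $\mathcal G=\{g:\|g\|_{C^\tau}\le M\}$, which contains all differences $S(u)-S(v)$. We use compactly supported orthonormal tensor product wavelets with more than $\tau+1$ continuous derivatives and vanishing moments [19]. We scale them as $\psi_{jk}=\psi(2^j\cdot-m)$, $j\ge0$, where $k$ indexes both the type $\psi$ and the shift $m$, and level 0 includes the scaling functions. On level $j$, at most $C2^{jd}$ of them meet $D$.

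Stein's extension operator [22, Chap. VI] is bounded on $L^1$ and on all spaces $W^{l,\infty}$, hence on $C^\tau$. Expanding the extension of $g\in\mathcal G$ gives $g=\sum_{j,k}c_{jk}\psi_{jk}$ on $D$, with

$$|c_{jk}|\le C2^{-j\tau},\qquad 2^{-jd}\sum_k|c_{jk}|\le C\|g\|_{L^1}.\tag{2.2}$$

For $e\in\mathbb R^n$ we write $\langle e,g\rangle=n^{-1}\sum_ie_ig_i$.

**Lemma 2.1.** *On every mesh with $n$ cells the following hold.*

(i) *$\|g\|_{L^1}\le2\|Pg\|_{L^1}+Cn^{-\tau/d}$ for all $g\in\mathcal G$.*

(ii) *Let $\varepsilon_i$ be independent uniform signs, $h\in(0,1]$ and $\lambda=(nh^d)^{-1/2}$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\Big[\langle\varepsilon,g\rangle-\frac\lambda8\|g\|_{L^1}\Big]\le C\lambda h^\tau .$$

(iii) *If the $e_i$ are independent and centered, with variances at most $v$, then $\mathbb E\sup_{g\in\mathcal G}|\langle e,g\rangle|\le C(v/n)^{1/2}$.*

*Proof.* (i) Let $\ell=\Lambda n^{-1/d}$. If $2^j\ell\le1$, then $\psi_{jk}-P\psi_{jk}$ is bounded by $C2^j\ell$ and vanishes outside a set of measure $C2^{-jd}$. For $\eta\in(0,1]$, (2.2) therefore gives

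$$\|g-Pg\|_{L^1}\le C\sum_{2^j\ell\le\eta}2^j\ell\,\|g\|_{L^1}+C\sum_{2^j\ell>\eta}2^{-j\tau}\le C\eta\|g\|_{L^1}+C(\ell/\eta)^\tau .$$

Choosing $\eta$ with $C\eta\le1/2$ proves (i).

(ii) Set $b_j=2^jh$ and $Z_{jk}=2^{jd}\langle\varepsilon,\psi_{jk}\rangle$. This is a linear combination of the $\varepsilon_i$, and its squared coefficients sum to at most

$$2^{2jd}n^{-1}\|\psi_{jk}\|_{L^2}^2\le C2^{jd}/n=C\lambda^2b_j^d .\tag{2.3}$$

Let $t_j=\eta\lambda b_j^{d/4}$ if $b_j\le1$, and $t_j=0$ otherwise. By (2.2),

$$\langle\varepsilon,g\rangle\le C\sum_jt_j\|g\|_{L^1}+C\sum_j2^{-j(\tau+d)}\sum_k(|Z_{jk}|-t_j)_+ .$$

For a small constant $\eta$, the first term is at most $\lambda\|g\|_{L^1}/8$. The second does not depend on $g$. By (2.3) and Hoeffding's inequality, its expectation is at most

$$C\lambda h^\tau\Big(\sum_{b_j>1}b_j^{d/2-\tau}+\sum_{b_j\le1}b_j^{d/2-\tau}\exp(-c\,b_j^{-d/2})\Big).$$

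The $b_j$ form a geometric sequence and $\tau>d/2$, so both sums are bounded uniformly in $h$.

(iii) As in (2.3), the variance of $2^{jd}\langle e,\psi_{jk}\rangle$ is at most $Cv2^{jd}/n$. Hence the expectation is at most $C\sum_j2^{-j\tau}(v2^{jd}/n)^{1/2}$. ∎

### 2.2. Error estimate

The noise enters through a single number. Let $q_n(t)=\mathbb P(|\xi_1|\le t)$ on a mesh with $n$ cells, and define the *resolution*

$$h_n=\min\{h\in(0,1]:\ nh^d\,q_n(h^\tau)^2\ge1\},\tag{2.4}$$

with $h_n=1$ if the set is empty. The minimum exists by right continuity, and $h_n\ge n^{-1/d}$.

**Theorem 2.2.** *Let (A1) hold. For every symmetric white noise, every mesh with $n$ cells, every $u^\dagger\in U$ and every L¹ fit,*
$$\mathbb E\|S(\hat u)-S(u^\dagger)\|_{L^1}\le Ch_n^\tau .$$
*If (A2) holds as well, then $\mathcal R(\hat u,\xi)\le Ch_n^s$.*

*Proof.* If the set in (2.4) is empty, the first claim follows from (A1). Otherwise let $h=h_n$ and $\lambda=(nh^d)^{-1/2}$, so that $\lambda\le q_n(h^\tau)$. Define

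$$f_i(t)=|t-\xi_i|-|\xi_i|,\qquad Z(g)=\frac1n\sum_if_i(g_i),\qquad \bar Z(g)=\mathbb EZ(g).$$

The functions $f_i$ are 1-Lipschitz and vanish at zero. Let $\hat g=S(\hat u)-S(u^\dagger)$. Since $h\ge n^{-1/d}$ and $\tau>d/2$, we have $n^{-\tau/d}\le\lambda h^\tau$. Thus (2.1) gives

$$Z(\hat g)=J(\hat u)-J(u^\dagger)\le\Lambda\lambda h^\tau .$$

By symmetry of $\xi_i$,
$$\mathbb Ef_i(t)=\mathbb E(|t|-|\xi_i|)_+\ge\lambda(|t|-h^\tau).$$
With Lemma 2.1(i), this yields $\bar Z(g)\ge\frac\lambda2\|g\|_{L^1}-C\lambda h^\tau$ on $\mathcal G$. Consequently,

$$\frac\lambda4\|\hat g\|_{L^1}\le\sup_{g\in\mathcal G}\Big[\bar Z(g)-Z(g)-\frac\lambda4\|g\|_{L^1}\Big]+C\lambda h^\tau .\tag{2.5}$$

We now use symmetrization and contraction (cf. [16]). By Jensen's inequality, replacing $\bar Z$ by an independent copy of $Z$ does not decrease the expected supremum. The resulting differences are symmetric, so independent signs $\varepsilon_i$ may be inserted. Splitting the supremum in two bounds its expectation by

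$$2\,\mathbb E\sup_{g\in\mathcal G}\Big[\frac1n\sum_i\varepsilon_if_i(g_i)-\frac\lambda8\|g\|_{L^1}\Big].$$

For any bounded functional $A$ on $\mathcal G$ and any 1-Lipschitz $f$,

$$2\,\mathbb E_{\varepsilon_i}\sup_g\,[A(g)+\varepsilon_if(g_i)]\le\sup_{g,g'}\,[A(g)+A(g')+|g_i-g_i'|]=2\,\mathbb E_{\varepsilon_i}\sup_g\,[A(g)+\varepsilon_ig_i].$$

Hence the $f_i$ can be replaced by the identity, one at a time. Lemma 2.1(ii) and (2.5) now give $\mathbb E\|\hat g\|_{L^1}\le Ch^\tau$. The second claim follows from (A2) and Jensen's inequality. ∎

*Remark 2.3.* The proof uses only that the $\xi_i$ are independent, identically distributed and symmetric. The function space structure of the noise enters in the next section.

## 3. Optimality

### 3.1. A Hellinger inequality

Let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This quantity is jointly convex and subadditive over products, and it does not increase under convolution with a common law. Moreover, $H^2\le\int|d\mu-d\mu'|\le2H$; see [23, section 2.4].

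For a real random variable $Y$, let $H^2(Y;t)$ be the value of $H^2$ for the laws of $Y$ and $Y+t$. It measures how well the best test can detect the shift $t$.

Bobkov, Chistyakov and Götze [2] bounded the Fisher information of a sum of three independent variables by reduction to uniform laws. We use their idea to treat finite shifts and laws with atoms.

**Lemma 3.1.** *Let $Y_1,Y_2,Y_3$ be independent, symmetric and unimodal. For $t>0$ set $p_l=\mathbb P(|Y_l|\le t)$. Then*
$$H^2(Y_1+Y_2+Y_3;t)\le2p_1(p_2+p_3).$$

*Proof.* By Khintchine's theorem [7, Chap. 1], each $Y_l$ is a mixture of uniform laws on intervals $[-z_l,z_l]$ with $z_l\ge0$. The left-hand side is convex in each of the three laws, and the right-hand side is affine in each. It thus suffices to treat uniform laws, for which $p_l=\min(1,t/z_l)$.

We always have $(\min_lp_l)(\max_lp_l)\le p_1(p_2+p_3)$. After relabeling so that $z_1\ge z_2\ge z_3$, it therefore remains to show $H^2\le2p_1p_3$.

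If $z_3\le t$, then $p_3=1$ and $H^2\le H^2(Y_1;t)\le\min(2,t/z_1)\le2p_1$.

Let $z_3>t$. The density $w$ of $Y_2+Y_3$ is a symmetric trapezoid. It has Lipschitz constant $L=1/(4z_2z_3)$ and is supported in $[-2z_2,2z_2]$. The Lipschitz bound implies that its distribution function $F$ satisfies $w^2\le2LF$. The density of the full sum is

$$\varrho(x)=\frac{F(x+z_1)-F(x-z_1)}{2z_1}.$$

Let $x\le0$. Then $F(x-z_1)$ is the mass of $w$ on $[x-3z_1,x-z_1]$. By unimodality, this is at most its mass on $[x-z_1,x+z_1]$. Therefore

$$\varrho(x)\ge\frac{F(x+z_1)}{4z_1},\qquad 0\le\varrho'(x)\le\frac{w(x+z_1)}{2z_1}.$$

So on $x\le0$ the quotient $(\varrho')^2/\varrho$ is at most $2L/z_1$, and it vanishes outside a set of length $4z_2$. By symmetry, $\int(\varrho')^2/\varrho\le4/(z_1z_3)$. Hence

$$H^2\le t^2\int\big((\sqrt\varrho)'\big)^2\le\frac{t^2}{z_1z_3}=p_1p_3 .\qquad∎$$

With only two summands, no bound $Cp_1p_2$ holds, because the sum of two uniform variables has infinite Fisher information. For white noise, two halves nevertheless suffice. The reason is that the two largest impulses fall into the same half with probability $1/2$.

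**Proposition 3.2.** *For every symmetric unimodal white noise, all Borel sets $T,T'\subset D$ with $|T'|=|T|/2$ and all $t>0$,*
$$H^2(\xi(T);t)\le342\;\mathbb P(|\xi(T')|\le t)^2 .$$

*Proof.* We may assume that $T$ is the disjoint union of $T'$ and $T''$. With $\mu(da)=-2a\,dk(a)$, the measure $\nu$ is the integral against $\mu$ of the uniform laws on $[-a,a]$. In particular, $\int\min(1,a^2)\,\mu(da)<\infty$. Comparing characteristic functions, we can realize the noise on $T$ as

$$\xi(A)=\sigma W(A)+\sum_{x_j\in A}a_jV_j .$$

Here $a_1\ge a_2\ge\cdots$ are the points of a Poisson process with intensity $|T|\mu$, padded with zeros. The $x_j$ are uniform on $T$, the $V_j$ are uniform on $[-1,1]$, and all these objects are independent. Almost surely $\sum_ja_j^2<\infty$, so the series converges.

Put $m(v)=\min(1,t/\sqrt v)$, with $m(0)=1$. Let $Y$ be a convergent sum of independent centered uniform and Gaussian variables, with variance $v$. Then

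$$\tfrac38\,m(v)\le\mathbb P(|Y|\le t)\le\sqrt2\,m(v).\tag{3.1}$$

This is clear for $v=0$. For $v>0$, the variable $Y$ has a symmetric log-concave density [7], which is at most $(2v)^{-1/2}$ by [12]. This gives the upper bound. The lower bound follows from $\mathbb P(|Y|\le2\sqrt v)\ge3/4$ and the concavity of $t\mapsto\mathbb P(|Y|\le t)$.

Now condition on the sequence $(a_j)$ and set

$$v_l=\sigma^2|T|+\frac13\sum_{j\ge l}a_j^2 .$$

Write $\xi(T)=Y_1+Y_2+Y_3$, where $Y_l$ consists of the terms $a_jV_j$ with $j\equiv l\pmod 3$ and an independent Gaussian variable of variance $\sigma^2|T|/3$. Since the $a_j$ are nonincreasing,

$$\operatorname{Var}Y_1\ge v_1/3,\qquad \operatorname{Var}Y_2\ge\operatorname{Var}Y_3\ge v_3/3 .$$

By Lemma 3.1 and (3.1), the conditional law of $\xi(T)$ satisfies $H^2\le24\,m(v_1)m(v_3)$.

With probability $1/2$, the points $x_1$ and $x_2$ lie in the same half. Given such positions $(x_j)$, the variables $\xi(T')$ and $\xi(T'')$ are independent. One of them has variance at most $v_1$, and the other has variance at most $v_3$. Thus (3.1) gives

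$$\mathbb P\big(|\xi(T')|\le t,\ |\xi(T'')|\le t\ \big|\ (a_j)\big)\ge\tfrac12\big(\tfrac38\big)^2m(v_1)m(v_3).$$

We average over $(a_j)$ and use the convexity of $H^2$. Since $24\cdot128/9<342$,

$$H^2(\xi(T);t)\le342\;\mathbb P\big(|\xi(T')|\le t,\ |\xi(T'')|\le t\big).$$

Unconditionally, $\xi(T')$ and $\xi(T'')$ are independent and have the same law. This proves the claim. ∎

### 3.2. Universal optimality

We can now prove the main result.

**Theorem 3.3** (universal optimality). *Let (A1)–(A3) hold. There are constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let $\mathcal T$ and $\mathcal T'$ be meshes with $n$ and $2n$ cells, and let $\xi$ be any symmetric unimodal white noise. Then*

$$c\,h_{2n}^s\le\mathcal R^*(\mathcal T,\xi)\le C\,h_n^s,\tag{3.2}$$

*and every L¹ fit $\hat u$ on $\mathcal T'$ satisfies*

$$\mathcal R(\hat u,\xi)\le C\,\mathcal R^*(\mathcal T,\xi).\tag{3.3}$$

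*Proof.* By Theorem 2.2, only the lower bound in (3.2) has to be shown.

For $n\ge n_0$, at least $cn$ cells of $\mathcal T$ lie in $B$. Apply (A3) to one ball of radius $\Lambda^{-1}n^{-1/d}$ in each of these cells. Since $\int\varphi_k=0$, all $S(u_\omega)$ have the same cell averages. Hence, for any noise,

$$\mathcal R^*(\mathcal T,\xi)\ge\tfrac12\|u_{(1,\dots,1)}-u_0\|_{\mathcal X}\ge c\,n^{-s/d}.\tag{3.4}$$

Let $\bar h=h_{2n}/2$ and $h=\eta\bar h$. Here $\eta$ is a small constant, fixed below, with $2\eta^\tau\le1$ and $\eta\le h_0$. If $h<n^{-1/d}$, the claim follows from (3.4).

Otherwise, apply (A3) to $K\ge ch^{-d}$ disjoint balls of radius $h$ in $B$. Let $\mathbb P_\omega$ be the law of the data on $\mathcal T$ for $u^\dagger=u_\omega$, and let $\omega,\omega'$ differ in one coordinate. The corresponding ball meets at most $Cnh^d$ cells. On each of them, the measurement is shifted by some $t$ with $|t|\le h^\tau$. Proposition 3.2 gives

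$$H^2(\xi_i;t)=H^2(\xi(T_i);t/n)\le342\,q_{2n}(2h^\tau)^2\le342\,q_{2n}(\bar h^\tau)^2\le\frac{342}{2n\bar h^d}.$$

The last step holds by (2.4), because $\bar h<h_{2n}$. Summing over the cells gives $H^2(\mathbb P_\omega,\mathbb P_{\omega'})\le C\eta^d$, with $C$ independent of $\eta$. We fix $\eta$ so that this is at most $1/4$. The total variation distance is then at most $1/2$.

Given an estimator $\tilde u$, let $\tilde\omega$ minimize $\|\tilde u-u_{\tilde\omega}\|_{\mathcal X}$. Assouad's lemma [23, Thm. 2.12] states that $\max_\omega\mathbb E_\omega|\tilde\omega-\omega|_1\ge K(1-\delta)/2$ whenever neighboring laws have total variation distance at most $\delta$. Since $\|u_{\tilde\omega}-u_\omega\|_{\mathcal X}\le2\|\tilde u-u_\omega\|_{\mathcal X}$, we obtain from (A3)

$$\mathcal R(\tilde u,\xi)\ge cKh^{s+d}\ge c\,h_{2n}^s .\qquad∎$$

### 3.3. Sharpness

We first show that L¹ fitting fails when too few errors are of moderate size.

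**Lemma 3.4.** *Let (A1) hold and let $S$ be nonconstant. Consider a sequence of meshes with $m\to\infty$ cells and a sequence of symmetric white noises such that $\sqrt m\,q_m(M)\to0$. Then $\liminf\mathbb E\|\hat u-u^\dagger\|_{\mathcal X}>0$ for every $u^\dagger\in U$ and all L¹ fits.*

*Proof.* We use $Z$, $f_i$ and $\hat g$ from the proof of Theorem 2.2. Let $\varepsilon_i$ be the sign of $\xi_i$, chosen at random if $\xi_i=0$. Let $N$ be the number of cells with $|\xi_i|\le M$. On every other cell, $f_i(g_i)=-\varepsilon_ig_i$. Thus

$$|Z(g)+\langle\varepsilon,g\rangle|\le2MN/m\qquad\text{for all }g\in\mathcal G .$$

Fix $u\in U$ with $g^*=S(u)-S(u^\dagger)\ne0$. By (2.1), $Z(\hat g)\le\min(0,Z(g^*))+\Lambda m^{-\tau/d}$, and so

$$\langle\varepsilon,\hat g\rangle\ge\langle\varepsilon,g^*\rangle_+-4MN/m-\Lambda m^{-\tau/d}.$$

The last two terms have expectation $o(m^{-1/2})$. Khintchine's inequality gives $\sqrt m\,\mathbb E\langle\varepsilon,g^*\rangle_+\ge c\|Pg^*\|_{L^2}$, and $Pg^*\to g^*$ uniformly. With Lemma 2.1(ii) we obtain, for every fixed $h\in(0,1]$,

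$$c\|g^*\|_{L^2}\le h^{-d/2}\liminf\mathbb E\|\hat g\|_{L^1}+Ch^{\tau-d/2}.$$

Choosing $h$ small shows $\liminf\mathbb E\|\hat g\|_{L^1}>0$. Since $S$ is bounded and continuous, the claim follows. ∎

**Theorem 3.5.** *Let (A1)–(A3) hold and $\kappa\ge1$. Let $\mathcal T_n$ and $\mathcal T_n'$ be meshes with $n$ and $m\in[n,\kappa n]$ cells. There are symmetric white noises $\xi^{(n)}$ such that*
$$\mathcal R^*(\mathcal T_n,\xi^{(n)})\to0,\qquad\text{while}\qquad\liminf_{n\to\infty}\mathbb E\|\hat u_n-u^\dagger\|_{\mathcal X}>0$$
*for every $u^\dagger\in U$ and all L¹ fits $\hat u_n$ on $\mathcal T_n'$. If $\kappa<2$, the noises can be chosen unimodal.*

Thus (3.3) fails for every factor below 2. Without unimodality, it fails for every factor.

*Proof.* Let $\kappa<2$ and fix $\vartheta\in(\kappa/2,1)$. Take $\sigma=0$, and let $\nu$ be $\vartheta n\log n$ times the uniform law on $[-n,n]$. A cell of measure $1/m$ is free of impulses with probability $n^{-\vartheta n/m}$. Given that it contains an impulse, $|\xi_i|\le M$ has probability at most $M/(mn)$. Therefore

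$$\sqrt m\,q_m(M)\le\sqrt{\kappa n}\,\big(n^{-\vartheta/\kappa}+Mn^{-2}\big)\to0,$$

and Lemma 3.4 applies on $\mathcal T_n'$.

On $\mathcal T_n$, let $I_0$ be the set of impulse-free cells and $I=\{i:|y_i|\le M/2\}$. Then $I=I_0$ with probability at least $1-M/n$. Let $\tilde u\in U$ minimize $\sum_{i\in I}|S(u)_i-y_i|$ up to an error of $1/n$, and put

$$A(g)=n^{\vartheta-1}\sum_{i\in I_0}|g_i| .$$

On the event $I=I_0$ we have $A(S(\tilde u)-S(u^\dagger))\le1/n$.

For fixed $g\in\mathcal G$, the variable $A(g)$ has mean $\|Pg\|_{L^1}$ and variance at most $M^2n^{\vartheta-1}$. In the supremum norm, $\mathcal G$ is compact and $A$ is Lipschitz with constant $n^{\vartheta-1}\#I_0$, which tends to 1 in probability. Hence $\sup_{\mathcal G}|A(g)-\|Pg\|_{L^1}|\to0$ in probability. Lemma 2.1(i), (A2) and the boundedness of $U$ now give $\mathcal R(\tilde u,\xi^{(n)})\to0$.

For arbitrary $\kappa$, take $\sigma=0$ and $\nu=A_n(\delta_{2M}+\delta_{-2M})$. The errors on $\mathcal T_n$ are integer multiples of $2Mn$, so the data determine the exact cell averages. Theorem 2.2 with zero noise gives $\mathcal R^*\le Cn^{-s/d}$. On $\mathcal T_n'$ we have $q_m(M)=\mathbb P(\xi_1=0)\le1/m$ if $A_n$ is large enough, and Lemma 3.4 applies again. ∎

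## 4. Examples and the continuum limit

In this section, $\hat u_n$ is an L¹ fit on a mesh $\mathcal T_n$ with $n$ cells.

### 4.1. Impulsive, Laplace and Cauchy noise

Whenever $h_n$ and $h_{2n}$ are comparable, (3.2) determines the minimax risk, and L¹ fitting attains it on the same mesh.

**Corollary 4.1.** *Let (A1)–(A3) hold, and fix a symmetric white noise with $\sigma=0$. As $n\to\infty$, with constants that may depend on this noise, both $\mathcal R^*(\mathcal T_n,\xi)$ and $\mathcal R(\hat u_n,\xi)$ are of exact order*

(i) *$n^{-s\min\{1/d,\ (2-\gamma)/(\gamma(2\tau+d))\}}$ for stable noise of index $\gamma$, and in particular $n^{-s/(2\tau+d)}$ for Cauchy noise;*

(ii) *$n^{-s/d}$, the order for exact data, if $\int\min(1,|z|^{d/(\tau+d)})\,\nu(dz)<\infty$.*

*Case (ii) includes Laplace noise and every finite $\nu$.*

*Proof.* (i) The error $\xi_1$ has the law of $n^{1-1/\gamma}\xi(D)$, and $\xi(D)$ has a bounded continuous density that is positive at zero. So $nh^dq_n(h^\tau)^2$ is of order $\min(nh^d,\ n^{2/\gamma-1}h^{2\tau+d})$. This determines the order of $h_n$, and Theorems 2.2 and 3.3 apply.

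(ii) Let $\gamma=d/(\tau+d)$. By (1.2) with $a=n^{-1/\gamma}$,
$$1-q_n(n^{-\tau/d})\le\int n^{-1}\min(1,n^{2/\gamma}z^2)\,\nu(dz).$$
The integrand is at most $\min(1,|z|^\gamma)$ and tends to zero. Hence $q_n(n^{-\tau/d})\to1$, and so $n^{1/d}h_n\to1$. Now use Theorem 2.2 and (3.4). ∎

### 4.2. Mixed Gaussian and impulsive noise

In the continuum limit, only the Gaussian part of the noise affects the order of the error. Unimodality is not needed here.

**Theorem 4.2** (exact recovery). *Let (A1)–(A3) hold, and fix any symmetric white noise. Set $\delta=\min(1,\sigma)^{2s/(2\tau+d)}$. Then, with constants independent of $\sigma$ and $\nu$,*
$$c\,\delta\le\liminf_{n\to\infty}\mathcal R^*(\mathcal T_n,\xi)\le\limsup_{n\to\infty}\mathcal R(\hat u_n,\xi)\le C\,\delta .$$
*In particular, $\mathcal R(\hat u_n,\xi)\to0$ if and only if $\sigma=0$.*

*Proof.* We have $(1-|x|)_+=\int F(\theta)e^{i\theta x}\,d\theta$ with $F(\theta)=(1-\cos\theta)/(\pi\theta^2)\ge0$. Hence, for $t>0$,

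$$\sqrt n\,q_n(t)\ge\sqrt n\;\mathbb E(1-|\xi_1|/t)_+=t\int F(tx/\sqrt n)\,e^{-\Psi(\sqrt n\,x)/n}\,dx .$$

By dominated convergence, $\Psi(\sqrt n\,x)/n\to\sigma^2x^2/2$. Fatou's lemma gives $\liminf\sqrt n\,q_n(t)\ge t/(\sigma\sqrt{2\pi})$, which is infinite for $\sigma=0$. Thus $\limsup h_n\le\min\{1,(2\pi\sigma^2)^{1/(2\tau+d)}\}$, and Theorem 2.2 gives the upper bound.

For the noise $\sigma W$ with $\sigma>0$, we have $q_{2n}(t)\le t/(\sigma\sqrt{2n})$, and so $h_{2n}^s\ge\delta$. Adding the independent jump part does not increase the Hellinger distances in the proof of Theorem 3.3, and it does not affect (3.4). The lower bound proved there for $\sigma W$ therefore holds for $\xi$. ∎

### 4.3. Parameter choice

It was suggested in [5, section 5] that the Huber functional with a suitable parameter $\beta>0$ should be used for mixed noise. Let $\rho_\beta(t)=t^2/2$ for $|t|\le\beta$, and $\rho_\beta(t)=\beta|t|-\beta^2/2$ otherwise. This is $\beta$ times the smoothing used in [5].

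The next result gives a choice of $\beta$ that requires no knowledge of the noise and asymptotically deletes the impulsive part. The underlying separation of scales is that of threshold estimators for jump diffusions [17]. Let $y_i^G=S(u^\dagger)_i+n\sigma W(T_i)$ be the unobserved data without impulses, and set

$$J_\beta(u)=\frac1n\sum_i\rho_\beta(S(u)_i-y_i),\qquad J_G(u)=\frac1{2n}\sum_i(S(u)_i-y_i^G)^2 .$$

**Proposition 4.3.** *Let (A1) hold, and fix any symmetric white noise. If $\beta/\sqrt n\to\infty$ and $\beta/n\to0$, for example $\beta=n^{3/4}$, then*
$$\mathbb E\sup_{u\in U}\big|[J_\beta(u)-J_\beta(u^\dagger)]-[J_G(u)-J_G(u^\dagger)]\big|\to0 .$$

*Proof.* Write $\xi_i=w_i+\zeta_i$ for the Gaussian and jump parts, and let $g=S(u)-S(u^\dagger)$. The remainder
$$\rho_\beta(\xi_i-g_i)-\rho_\beta(\xi_i)+\rho_\beta'(\xi_i)g_i$$
lies in $[0,g_i^2/2]$, and it equals $g_i^2/2$ if $|\xi_i|\le\beta-M$. With the symmetric variables $e_i=\rho_\beta'(\xi_i)-w_i$, the expectation in question is thus at most

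$$\mathbb E\sup_{g\in\mathcal G}|\langle e,g\rangle|+M^2\,\mathbb P(|\xi_1|>\beta-M).$$

By (1.2),
$$\mathbb E\min(\zeta_1^2,4\beta^2)\le n\int\min(z^2,4\beta^2/n^2)\,\nu(dz)=o(n).$$
Since $\mathbb Ew_1^2=\sigma^2n$ and $\beta^2/n\to\infty$, the probability above tends to zero. Moreover, $|e_1|\le\min(|\zeta_1|,2\beta)+(|w_1|-\beta)_+$, so $\mathbb Ee_1^2=o(n)$. Lemma 2.1(iii) completes the proof. ∎

## 5. Conclusion

For problems satisfying (A1)–(A3), L¹ fitting on twice as many cells matches, up to one constant, the best method for each symmetric unimodal white noise. The factor 2 is sharp. In the continuum limit, any fixed symmetric pure-jump noise is removed exactly.

The results concern approximate global minimizers over a known admissible set. They do not assert that a local solver finds such a minimizer, and they do not address adaptation to unknown smoothness. Asymmetric noise is not covered. Severely ill-posed problems, such as the Robin coefficient problem of [5], do not satisfy (A2), and we do not know whether an analogue of (3.3) holds for them.

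## Appendix A. Verification of properties for model problems

In all three problems, $U$ is compact by the Arzelà–Ascoli theorem. Fix a nonzero $\varphi\in C_c^\infty(\{|x|<1/2\})$ with $\int\varphi=0$. For disjoint balls $B_k$ with centers $x_k$ and radius $h\le1$, put

$$\varphi_k=\eta h^\tau\varphi\Big(\frac{\cdot-x_k}{h}\Big),\qquad g_\omega=\sum_k\omega_k\varphi_k,\qquad\text{so that}\quad\|g_\omega\|_{C^\tau}\le C\eta .\tag{A.1}$$

For denoising, (A1) and (A2) are immediate. Property (A3) holds for small $\eta$ with $u_\omega=u_0+g_\omega$, where $u_0$ is the center of $U$.

For the other two problems we need an interpolation estimate. Suppose that $v=\sum_{j\ge0}v_j$, with $\|v_j\|_{L^1}\le C2^{j(\tau-s)}\delta$ and $\|v_j\|_{L^\infty}\le C2^{-js}$. Then, for $1\le p<\tau/s$,

$$\|v\|_{L^p}\le C\sum_j2^{-js}\min(1,2^{j\tau}\delta)^{1/p}\le C\delta^{s/\tau}.\tag{A.2}$$

### A.1. Potential problem

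The maximum principle gives $\min f/R\le S(u)\le\max f/c_0$. Schauder estimates [10, Chap. 6] bound $S(U)$ in $C^{s+2}$. The difference $g=S(u)-S(v)$ has zero Neumann data and satisfies

$$(u-v)\,S(v)=\Delta g-ug .\tag{A.3}$$

Testing with $g$ gives $\|g\|_{L^2}\le C\|u-v\|_{L^2}\le C\|u-v\|_{L^1}^{1/2}$. This proves (A1).

Let $\delta=\|g\|_{L^1}$, and let $g^{(j)}$ be the level $j$ part of the wavelet expansion of $g$. By (2.2), the functions $v_j=\Delta g^{(j)}-ug^{(j)}$ satisfy the hypotheses of (A.2). Together with (A.3) and the lower bound on $S(v)$, this proves (A2).

For (A3), let $u_0=(c_0+R)/2$ and $y_0=S(u_0)$. With $g_\omega$ from (A.1), set

$$u_\omega=u_0+\frac{\Delta g_\omega-u_0g_\omega}{y_0+g_\omega}.$$

For small $\eta$ we have $\|u_\omega-u_0\|_{C^s}\le C\eta$, so $u_\omega\in U$. Substitution shows that $S(u_\omega)=y_0+g_\omega$. On $B_k$, the function $u_\omega$ depends only on $\omega_k$. For small $h$, its two versions differ in $L^1(B_k)$ by at least

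$$c\eta\,\big(h^{s+d}\|\Delta\varphi\|_{L^1}-Ch^{s+2+d}\big)\ge c\,h^{s+d}.$$

Since the $L^p$ norm dominates the $L^1$ norm, (A3) follows.

### A.2. Diffusion coefficient problem

Let $u=e^w$ and $y=S(u)$, and let $Dy$ be the Jacobian matrix. Then $\Delta y+Dy\,\nabla w=0$. For $R\le1$, Schauder estimates give $\|y-x\|_{C^{s+1}}\le CR$. For small $R$, the inverse $(Dy)^{-1}$ is therefore uniformly bounded in $C^s$. Continuity of $S$ follows from the energy estimate, as above. This proves (A1).

Let $g=S(e^w)-S(e^{\tilde w})$ and $\delta=\|g\|_{L^1}$. Subtracting the two equations gives

$$\nabla(w-\tilde w)=-(Dy)^{-1}(\Delta g+Dg\,\nabla\tilde w).$$

Multiply by $\chi\Phi$, where $\Phi$ is a $C^2$ vector field and $\chi\in C_c^\infty(\Omega)$ equals 1 on $\overline B$. Since $s>2$, we can move all derivatives off $g$ and obtain

$$\Big|\int(w-\tilde w)\,\nabla\cdot\Phi\Big|\le C\delta\,\|\Phi\|_{C^2}.$$

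Every signed sum of the level $j$ wavelets meeting $\Omega$ equals $\nabla\cdot\Phi$ for some $\Phi$ with $\|\Phi\|_{C^2}\le C2^j$. To see this, integrate each wavelet in a variable in which it has mean zero; the boundedly many scaling functions may be integrated in any variable. Hence the level $j$ part of $w-\tilde w$, extended by zero, has $L^1$ norm at most $C2^j\delta$. Its supremum is at most $C2^{-js}$. Now (A.2) gives (A2).

For (A3), we use a smooth version of the neutral inclusions of Hashin and Shtrikman [11]. Let $\chi_1,\chi_2\ge0$ be nonzero smooth radial functions with disjoint supports in $\{|x|<1/2\}$. For $t\in(0,1]$ and $\theta\in[0,1]$, set

$$w=t\big((1-\theta)\chi_1-\theta\chi_2\big).$$

Solve the equation with coefficient $e^w$ on the unit ball, with boundary value $x_l$. By rotational symmetry, the solution is $v(|x|)x_l$ and its normal derivative on the sphere is $b(\theta)x_l$, with $v$ and $b$ independent of $l$.

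By Green's formula, $b(\theta)$ is the energy of this solution divided by the volume of the ball. It is continuous in $\theta$, and Dirichlet's principle gives $b(0)\ge1\ge b(1)$. Choose $\theta$ with $b(\theta)=1$. Let $\phi(x)=(v(|x|)-1)x$ in the ball and $\phi=0$ outside. Then the components of $x+\phi$ solve the equation on all of $\mathbb R^d$. Moreover, $\phi$ is odd, $|\phi|\le Ct$ and $\|e^w-1\|_{L^1}\ge ct$.

Now take $t=\eta h^s$ and set

$$\varphi_k=h\,\phi\Big(\frac{\cdot-x_k}{h}\Big),\qquad \log u_\omega=\sum_k\omega_k\,w\Big(\frac{\cdot-x_k}{h}\Big).$$

For small $\eta$ we have $u_\omega\in U$, $|\varphi_k|\le h^\tau$ and $\int\varphi_k=0$. Since the balls are disjoint, $S(u_\omega)=x+\sum_k\omega_k\varphi_k$ and $\|u_\omega-u_{\omega'}\|_{L^1}\ge c\,h^{s+d}|\omega-\omega'|_1$. This proves (A3).
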